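# Gradient Flow on Deep and Wide Neural Networks in the Feature Learning Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide neural networks can have suboptimal local minima, yet training does not seem to end in them. We prove a version of this observation for fully connected networks of any depth in the maximal update parametrization, where the features change by order one at every width. All layers are trained by gradient flow, without noise, regularization or skip connections, on arbitrary distinct inputs with arbitrary labels. Under a tail condition on the initialization of the first layer, with high probability the flow converges to a global minimum unless the operator norm of a weight matrix grows from order one to $n^{1/3}$, where $n$ is the width. We exclude this growth, and obtain an exponential rate independent of the width, for scalar regression with two hidden layers and for any depth when the upper layers are mildly nonlinear.

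## 1 Introduction

Local search trains deep networks successfully although the objective is not convex. Nguyen & Hein (2017) explained this through the loss surface. If one layer has about as many units as there are training points, then every critical point satisfying certain rank and non-degeneracy conditions is globally optimal. They conjectured that the rank conditions are unnecessary for local minima. Later work showed that wide networks have no bad valleys (Venturi et al., 2019; Nguyen, 2019), but that suboptimal local minima can occur at any width (Petzka & Sminchisescu, 2021; Ding et al., 2022). So one has to understand which critical points training can reach.

This is well understood when the network stays close to its linearization (Jacot et al., 2018; Du et al., 2019; Nguyen & Mondelli, 2020; Bombari et al., 2022). In that regime the features barely change. In the maximal update parametrization ($\mu$P) of Yang & Hu (2021) every layer learns, and much less is known.

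For one hidden layer, Chizat & Bach (2018) proved that the infinite-width flow is globally optimal if it converges; see also Petit et al. (2026). Nguyen & Pham (2023) proved conditional results for deeper networks in a different scaling, with correlated initial weights beyond three layers. Within $\mu$P, Chizat et al. (2024) treat linear networks, and Chen et al. (2022) treat networks in which a single layer is trained. Chen et al. (2025) train all layers, but their optimality statement requires the weights to stop moving after finitely many steps. Tsipory et al. (2026) leave the neighborhood of the initialization by adding noise and weight decay, and reach a positive loss floor for deep networks.

In this paper we analyze the unmodified flow at finite width and over infinite time. We show that, short of a polynomial explosion of the weights, it converges to a global minimum. To our knowledge this is the first result of this kind for fully trained nonlinear multilayer perceptrons of arbitrary depth in $\mu$P. We then rule out the explosion for two classes of networks. We have not been able to rule it out in general.

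## 2 Feedforward Networks and Gradient Flow

Let $X\in\mathbb R^{N\times d}$ have rows $x_1,\dots,x_N$, and let $Y\in\mathbb R^{N\times m}$ contain the labels. The inputs are distinct, satisfy $\|x_i\|\le1$, and share a non-zero last coordinate, which supplies the bias of the first layer. There is no relation between $N$ and $d$.

The network has $L\ge3$ layers, of widths $n_0=d$, $n_1=\dots=n_{L-1}=n$ and $n_L=m$. Its parameters are $\theta=(W_k)_{k=1}^L$ with $W_k\in\mathbb R^{n_{k-1}\times n_k}$. With activations applied entrywise, set
$$F_0=X,\qquad G_k=F_{k-1}W_k,\qquad F_k=n^{-1/2}\sigma_k(\sqrt n\,G_k)\quad(k<L).$$
The output is $G_L$, and we study
$$\Phi(\theta)=\sum_{i,j}l\big((G_L)_{ij}-Y_{ij}\big),\qquad \dot\theta=-\nabla\Phi(\theta).$$

Let $w_j$ be $\sqrt n$ times the $j$-th column of $W_1$. Initially the $w_j$ are independent with a fixed law $\pi$. Independently of them, the entries of $W_2,\dots,W_L$ are independent $\mathcal N(0,\alpha^2/n)$. For $\alpha=1$ this is $\mu$P, written in coordinates in which all learning rates equal one. We allow $n^{-1/8}\le\alpha\le1$, so small initializations are included.

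We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and put
$$\rho(\theta)=\max_k\|W_k\|_{\rm op}.$$
For a matrix with $N$ rows, $s_{\min}$ is its $N$-th singular value. The data, depth, activations, loss and $\pi$ are fixed. Constants $c,C>0$ may depend on them but not on $n$ or $\alpha$. "With high probability" means with probability tending to one as $n\to\infty$.

Let $\Delta_k=\partial\Phi/\partial G_k$ and $B_k=\partial\Phi/\partial F_k$, and let $\circ$ be the entrywise product.

**Lemma 2.1.** *Let $l\ge0$ and all $\sigma_k$ be $C^2$. Then $\Delta_L=l'(G_L-Y)$ and*
$$B_k=\Delta_{k+1}W_{k+1}^T,\qquad \Delta_k=B_k\circ\sigma_k'(\sqrt n\,G_k),\qquad \nabla_{W_k}\Phi=F_{k-1}^T\Delta_k .$$
*The flow exists for all $t\ge0$, and $\|\theta(t)-\theta(0)\|^2\le t\,\Phi(\theta(0))$.*

**Proof.** The identities are the chain rule. The bound follows from $\int_0^t\|\dot\theta\|^2\le\Phi(\theta(0))$ and Cauchy–Schwarz, and it prevents escape in finite time. ∎

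## 3 Main Result

We recall the two closest results and then state ours. Its proof is given in Section 4.

### 3.1 Previous Work

In our notation, the argument of Nguyen & Hein rests on the following criterion.

**Theorem 3.1** (Nguyen & Hein, 2017, Lemma 3.5). *Suppose the activations have positive derivative and every critical point of $l$ minimizes $l$. A critical point of $\Phi$ is a global minimum if, for some $k$, the matrix $F_k$ has rank $N$ and $W_{k+2},\dots,W_L$ have full column rank.*

These conditions hold for almost all parameters, but limits of training need not be generic. Chen et al. (2025, Theorem 4.5 and Corollary 4.6) show that at infinite width the features in $\mu$P remain linearly independent after any finite number of steps. Rank can still be lost as $t\to\infty$, so this does not decide whether the limit is optimal. Our task is to control ranks in that limit.

### 3.2 Statement and Discussion

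We call a function *definable* if it is definable in one fixed o-minimal expansion of the real field (van den Dries, 1998). By Speissegger (1999), one such structure contains $\exp$, $\log$, $\operatorname{erf}$, all piecewise polynomials with finitely many pieces, and their compositions.

**Assumptions 3.2.**

1. The functions $l,\sigma_1,\dots,\sigma_{L-1}$ are $C^2$ and definable. Moreover $l\ge0$, and every critical point of $l$ minimizes $l$.
2. For $k\ge2$, the derivative $\sigma_k'$ is positive and bounded.
3. The function $\sigma_1$ has finite limits $\sigma_-\ne\sigma_+$ at $\mp\infty$, with $\sigma_+\ne0$, and $\sigma_1'(z)\to0$ as $|z|\to\infty$.
4. The law $\pi$ has a density and a finite second moment, and satisfies condition (T) below.

The first two items allow the squared, pseudo-Huber and Cauchy losses. They allow sigmoid, tanh, erf, softplus and smoothed leaky ReLU units in the upper layers.

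To state (T), we use the staircase construction of Nguyen & Hein (2017, Lemma 4.3). Order the inputs by their projections on a direction that separates them. Put $\omega_{ip}=1$ for $i\ge p$ and $\omega_{ip}=-1$ for $i<p$. Thanks to the constant coordinate, there are unit vectors $v_1,\dots,v_N$ and $\gamma>0$ with
$$\omega_{ip}\langle v_p,x_i\rangle\ge\gamma\qquad\text{for all } i,p.$$

Consider the $N\times N$ matrix with entries $\sigma_+$ for $i\ge p$ and $\sigma_-$ for $i<p$. Its first column is $\sigma_+\mathbf 1$, and columns $p$ and $p+1$ differ by $(\sigma_+-\sigma_-)e_p$. So it is invertible, and there are $b_0,c_0>0$ such that
$$\omega_{ip}z_{ip}\ge b_0\ \text{ for all }i,p\quad\Longrightarrow\quad s_{\min}\big((\sigma_1(z_{ip}))_{i,p}\big)\ge c_0. \tag{1}$$

Let $b(\delta)$ be the least $b\ge b_0$ such that $|\sigma_1'(z)|\le\delta$ for $|z|\ge b$, and let
$$A_p(\delta)=\{w:\ \omega_{ip}\langle w,x_i\rangle\ge b(\delta)+1\text{ for all }i\}.$$
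The tail condition says that saturated units are not too rare:
$$\pi(A_p(\delta))\ge\delta^{1/10}\quad\text{for all }p\text{ and all }0<\delta\le\delta_0,\text{ for some }\delta_0\in(0,1). \tag{T}$$
It does not involve the labels, the depth or the width.

**Lemma 3.3.** *Condition (T) holds in each of the following cases.*

1. *$\sigma_1=\operatorname{erf}$ and $\pi=\mathcal N(0,\nu^2I)$ with $\nu>\sqrt5/\gamma$.*
2. *$\sigma_1$ is tanh or the sigmoid, and $\pi$ is a Student law of any scale.*
3. *$\sigma_1'$ has compact support and $\pi=\mathcal N(0,\nu^2I)$ with any $\nu>0$.*

**Proof.** The set $A_p(\delta)$ contains the unit ball centered at $(b(\delta)+2)v_p/\gamma$. In case 1 we have $b(\delta)^2=\log(1/\delta)+O(1)$, so this ball has mass at least $\delta^{1/(2\gamma^2\nu^2)+o(1)}$. In case 2 we have $b(\delta)=O(\log(1/\delta))$, so its mass is at least a negative power of $\log(1/\delta)$. In case 3, $b(\delta)$ is bounded. ∎

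The next lemma replaces full rank in Theorem 3.1 by a condition that tolerates the loss of a fixed fraction of the rank. The price is that it uses second derivatives. Perturbations along kernels of this kind are familiar from linear networks (Kawaguchi, 2016).

**Lemma 3.4.** *Let Assumptions 3.2 hold. Suppose that $\Delta_L\ne0$ at $\theta$, and that*
$$\operatorname{rank}F_1=N,\qquad \sum_{k=3}^{L-1}(n-\operatorname{rank}W_k)<n-N .$$
*Then $\nabla^2\Phi(\theta)$ has a negative eigenvalue.*

**Proof.** Choose $i$ such that the $i$-th row $r^T$ of $\Delta_L$ is non-zero. Let $D_k$ be the invertible diagonal matrix with entries $\sigma_k'(\sqrt n(G_k)_{ij})$, $j\le n$. Put
$$M=D_{L-1}W_{L-1}^T\cdots D_3W_3^TD_2,$$
with $M=D_2$ if $L=3$. Sylvester's inequality gives $\operatorname{rank}M>N$. Hence there is $\xi$ such that $\zeta=M\xi\ne0$ and $F_{L-1}\zeta=0$. There is also $u$ with $F_1u=e_i$.

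Let $\varphi(s,t)$ be the loss after replacing $W_2$ by $W_2+tu\xi^T$ and $W_L$ by $W_L+s\zeta r^T$. Since $F_{L-1}\zeta=0$, the function $\varphi(s,0)$ is constant. The first replacement adds $te_i\xi^T$ to $G_2$, so $\frac{d}{dt}F_{L-1}=e_i\zeta^T$ at $t=0$. Differentiating
$$\partial_s\varphi(0,t)=\langle\Delta_L(t),\,F_{L-1}(t)\zeta r^T\rangle$$
gives $\partial_t\partial_s\varphi(0,0)=\|\zeta\|^2\|r\|^2\neq0$. Thus the Hessian of $\varphi$ at the origin has negative determinant. ∎

**Theorem 3.5.** *Let Assumptions 3.2 hold, and let the depth $L\ge3$ and the labels $Y$ be arbitrary. With high probability, at least one of the following occurs.*

1. *The flow converges to a global minimum $\theta^*$, and $\Phi(\theta^*)=Nm\min l$.*
2. *There is a time $t$ with $\rho(\theta(t))>n^{1/3}$.*

Convergence of the flow is part of the conclusion. Initially $\rho=O(1)$, and $\mu$P is designed to keep it of that order on fixed time intervals. By Lemma 2.1, the second alternative cannot occur before time $cn^{2/3}$.

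The theorem does not follow from a gradient inequality on a ball around the initialization. To see this, take the squared loss and $\sigma_{L-1}(0)=0$. Set $W_L=0$, and remove from $W_{L-1}$ its component on the row space of $F_{L-2}$. This gives a critical point with zero output, at distance at most $3(\sqrt N+\sqrt m)$ from $\theta(0)$. On the other hand, every interpolating point has distance at least $c\|Y\|^{1/(L-1)}-C$, with constants independent of $Y$. For large labels, the flow therefore has to travel much farther than the nearest suboptimal critical point.

## 4 Proof of Main Result

We first bound the length of the trajectory, up to a logarithm, by its largest operator norm. A short trajectory cannot destroy much of the rank of a Gaussian matrix. We then show that it cannot move all the saturated units of the first layer either. Lemma 3.4 therefore applies at the limit, and strict saddles are avoided almost surely.

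**Lemma 4.1.** *With high probability, the following hold at $t=0$.*

1. *$\|W_1\|\le C$, $\|W_k\|_{\rm op}\le3$ for $k\ge2$, and $\|G_L\|\le n^{-1/4}$.*
2. *For $3\le k<L$, at least $n-\lceil n/(4L)\rceil$ singular values of $W_k$ are at least $\alpha/(16L)$.*
3. *For all $p$ and $\delta$, at least $n\big(\pi(A_p(\delta))-n^{-1/3}\big)$ of the $w_j$ lie in $A_p(\delta)$.*

**Proof.** The singular values of an $n\times n'$ standard Gaussian matrix, $n'\le n$, lie in $[\sqrt n-\sqrt{n'}-u,\sqrt n+\sqrt{n'}+u]$ with probability at least $1-2e^{-u^2/2}$ (Davidson & Szarek, 2001). This gives the operator norm bounds. Applied to the first $n-\lceil n/(4L)\rceil$ columns of $W_k$, it gives item 2.

The law of large numbers bounds $\|W_1\|$. The activations are Lipschitz, so $\|F_{L-1}\|\le C$. Conditionally on $F_{L-1}$ we have $\mathbb E\|G_L\|^2\le m\|F_{L-1}\|^2/n$, and Markov's inequality completes item 1.

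Item 3 is the Dvoretzky–Kiefer–Wolfowitz inequality for the real random variables $\min_i\omega_{ip}\langle w_j,x_i\rangle$. ∎

The next two lemmas combine two known ideas. Carathéodory's theorem reduces a wide layer to $O(N^2)$ units, as in Jacot et al. (2022). The length of a gradient trajectory is controlled by a curve of points with nearly minimal gradient on each level set (Kurdyka, 1998; D'Acunto & Kurdyka, 2006).

Let $K=2N(4N+1)+1$. Consider a small network with $K$ units in each hidden layer and weights $V=(V_k)$. Its unit $a$ in layer $k$ has activation $z\mapsto q_{ka}\sigma_k(z/q_{ka})$. Denote its loss by $\Psi(V,q)$.

For $R,\Lambda\ge1$, let $\mathcal D(R,\Lambda)$ be the set of $(V,q)$ such that, for every hidden unit $(k,a)$, we have $0<q_{ka}\le1$ and the incoming and outgoing weight vectors of the unit both have norm at most $R\min(1,\Lambda q_{ka})$.

**Lemma 4.2.** *If $\rho(\theta)\le R$, there is $(V,q)\in\mathcal D(R,\sqrt n)$ with*
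$$\Psi(V,q)=\Phi(\theta),\qquad \|\nabla_V\Psi(V,q)\|=\|\nabla\Phi(\theta)\|.$$

**Proof.** For a hidden layer $k$, let $E_k\subset\mathbb R^n$ be spanned by the rows of $G_k,F_k,B_k,\Delta_k$. Let $\Pi_k$ be the orthogonal projection on $E_k$.

The inner product on $E_k$ is the average of the $n$ forms $(u,u')\mapsto nu_ju'_j$. Since $\dim E_k\le4N$, the symmetric forms on $E_k$ have dimension at most $K-1$. By Carathéodory's theorem there are indices $j_1,\dots,j_K$, possibly repeated, and $q_{ka}>0$ with $\sum_aq_{ka}^2=1$, such that
$$T_ku=\big(\sqrt n\,q_{ka}(\Pi_ku)_{j_a}\big)_{a\le K}$$
satisfies $T_k^TT_k=\Pi_k$. Row $a$ of $T_k$ has norm at most $\min(1,\sqrt n\,q_{ka})$.

Put $T_0=I$, $T_L=I$ and $V_k=T_{k-1}W_kT_k^T$. Then $(V,q)\in\mathcal D(R,\sqrt n)$.

The first preactivation matrix of the small network is $G_1T_1^T$. If its preactivations in layer $k$ are $G_kT_k^T$, then its features are
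$$q_{ka}\sigma_k\big(\sqrt n(G_k)_{ij_a}\big)=(F_kT_k^T)_{ia}.$$
Its next preactivations are then $F_k\Pi_kW_{k+1}T_{k+1}^T=G_{k+1}T_{k+1}^T$. By induction the outputs agree.

The activation derivative of unit $a$ equals that of the original unit $j_a$. Backward induction with Lemma 2.1 thus shows that the backpropagated matrices of the small network are $B_kT_k^T$ and $\Delta_kT_k^T$. Hence
$$\nabla_{V_k}\Psi=T_{k-1}F_{k-1}^T\Delta_kT_k^T.$$
This has the same norm as $F_{k-1}^T\Delta_k$, because each $T_k$ is an isometry on $E_k$. ∎

**Lemma 4.3.** *Let $n\ge2$ and $R\ge1$. If $\rho(\theta(t))\le R$ for all $t$, then $\int_0^\infty\|\dot\theta\|\,dt\le CR\log n$.*

**Proof.** Fix a hidden unit of the small network, with incoming weights $u$, outgoing weights $u'$ and scale $q_{ka}$. The loss is invariant under $(u,q_{ka},u')\mapsto(\lambda u,\lambda q_{ka},u'/\lambda)$. Differentiating at $\lambda=1$ gives
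$$q_{ka}\,\partial_{q_{ka}}\Psi=\langle u',\nabla_{u'}\Psi\rangle-\langle u,\nabla_u\Psi\rangle.$$
Therefore, on $\mathcal D=\mathcal D(R,\Lambda)$,
$$|\partial_{q_{ka}}\Psi|\le2R\min(1/q_{ka},\Lambda)\,\|\nabla_V\Psi\|. \tag{2}$$

For $z\in I=\Psi(\mathcal D)$, let $\chi(z)$ be the infimum of $\|\nabla_V\Psi\|$ over $\mathcal D\cap\{\Psi=z\}$. Let $\eta>0$. By definable choice, there is a point $(V(z),q(z))$ of this level set at which $\|\nabla_V\Psi\|\le\chi(z)+\eta$, and which is jointly definable in $(z,R,\Lambda,\eta)$.

We use the monotonicity theorem and uniform finiteness for definable families (van den Dries, 1998). They give an integer $M_0$, independent of $(R,\Lambda,\eta)$, with the following property. Up to finitely many points, $I$ is a union of at most $M_0$ intervals, on each of which every coordinate of $(V(z),q(z))$ is $C^1$ and monotone.

On such an interval, differentiate $\Psi(V(z),q(z))=z$ and use (2):
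$$\frac1{\chi(z)+\eta}\le\|V'(z)\|+2R\sum_{k,a}\min(1/q_{ka},\Lambda)\,|q_{ka}'(z)| .$$
Each entry of $V$ is monotone with values in $[-R,R]$, and the number of entries does not depend on $n$. Each $q_{ka}$ is monotone, and $\int_0^1\min(1/q,\Lambda)\,dq=1+\log\Lambda$. Integrating and letting $\eta\downarrow0$ yields
$$\int_I\frac{dz}{\chi(z)}\le CR(1+\log\Lambda).$$

A non-constant trajectory can be parametrized by $z=\Phi(\theta)$, and its length is then $\int dz/\|\nabla\Phi\|$. With $\Lambda=\sqrt n$, Lemma 4.2 shows that $z\in I$ and $\|\nabla\Phi\|\ge\chi(z)$ along the trajectory. ∎

We turn to the first layer. The total signal that it has received by time $t$ is
$$J(t)=\int_0^t\|B_1(s)\|\,ds .$$
The next lemma shows that its features degenerate at most like a small power of $J$, whatever the upper layers do.

**Lemma 4.4.** *On the event of Lemma 4.1, for large $n$ and every $t$ with $J(t)\le n$,*
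$$s_{\min}(F_1(t))\ge c\,(1+J(t))^{-1/10}.$$

**Proof.** Fix $t$, write $J=J(t)$, and put
$$\delta=\min\big(\delta_0,\tfrac1{4N}\big)(1+J)^{-2}.$$
For large $n$ we have $\delta^{1/10}\ge cn^{-1/5}\ge2n^{-1/3}$. By (T) and Lemma 4.1, at least $n\delta^{1/10}/2$ units start in each of the disjoint sets $A_p(\delta)$.

By Lemma 2.1,
$$\dot w_j=-\sqrt n\sum_i(B_1)_{ij}\,\sigma_1'(\langle w_j,x_i\rangle)\,x_i .$$
Suppose unit $j$ starts in $A_p(\delta)$. While it remains within distance one of its starting point, it satisfies $\omega_{ip}\langle w_j,x_i\rangle\ge b(\delta)$ for all $i$. During that time
$$\|\dot w_j\|\le\delta\sqrt{nN}\,\|(B_1)_{:j}\|.$$
So it can leave this ball by time $t$ only if $I_j=\int_0^t\|(B_1)_{:j}\|\,ds$ is at least $1/(\delta\sqrt{nN})$.

Minkowski's inequality gives $\sum_jI_j^2\le J^2$. The number of units that leave is therefore at most
$$nN\delta^2J^2\le n\delta/4\le n\delta^{1/10}/4 .$$
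From the remaining units we can form at least $n\delta^{1/10}/4$ disjoint groups, each containing one unit of every type $p$. By (1), each group contributes at least $(c_0^2/n)I$ to $F_1F_1^T$. Hence $s_{\min}(F_1)^2\ge c_0^2\delta^{1/10}/4$. ∎

The last ingredient is the following form of the center-stable manifold theorem.

**Theorem 4.5** (Lee et al., 2019, Theorem 2). *Let $g:\mathbb R^D\to\mathbb R^D$ be $C^1$ with everywhere invertible derivative. The set of points whose iterates converge to a fixed point at which $Dg$ has an eigenvalue of modulus greater than one has Lebesgue measure zero.*

**Proof of Theorem 3.5.** The time-one map of the flow is $C^1$ and has invertible derivative. At a critical point this derivative is $\exp(-\nabla^2\Phi)$. Since $\theta(0)$ has a density, Theorem 4.5 shows that almost surely the flow does not converge to a critical point whose Hessian has a negative eigenvalue.

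We work on this event and on that of Lemma 4.1. Suppose that $\rho(\theta(t))\le R=n^{1/3}$ for all $t$. By Lemma 4.3 the trajectory has length
$$S\le Cn^{1/3}\log n.$$
It therefore converges to a point $\theta^*$, which is critical. We check the two rank conditions of Lemma 3.4 at $\theta^*$.

As long as $J\le n$, Lemmas 2.1 and 4.4 give
$$\dot J\le R\|\Delta_2\|\le\frac{R\,\|F_1^T\Delta_2\|}{s_{\min}(F_1)}\le CR\,(1+J)^{1/10}\|\dot\theta\| .$$
Integration yields
$$(1+J)^{9/10}\le1+CRS\le Cn^{2/3}\log n .$$
So $J=o(n)$, and by continuity $J$ never reaches $n$. Lemma 4.4 then bounds $s_{\min}(F_1(t))$ away from zero uniformly in $t$. Hence $F_1$ has rank $N$ at $\theta^*$.

For $3\le k<L$ we have $\|W_k^*-W_k(0)\|\le S$. The Eckart–Young theorem and Lemma 4.1 imply
$$n-\operatorname{rank}W_k^*\le\Big\lceil\frac n{4L}\Big\rceil+\Big(\frac{16LS}{\alpha}\Big)^2\le\frac n{2L}$$
for large $n$, because $S^2/\alpha^2\le Cn^{11/12}\log^2n$. These coranks sum to at most $n/2<n-N$.

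The Hessian at $\theta^*$ has no negative eigenvalue, so Lemma 3.4 forces $\Delta_L=0$. Every entry of $G_L-Y$ is then a critical point of $l$, and hence minimizes $l$. ∎

## 5 Removing the Condition on the Size of the Weights

In general, gradient flows of neural networks can diverge (Kranz et al., 2025). We now give two classes of networks for which the second alternative of Theorem 3.5 does not occur. Both proofs use approximate forms of the balancedness identities of Arora et al. (2018) and Du et al. (2018).

**Assumptions 5.1.** In addition to Assumptions 3.2, let $m=1$, $l(z)=z^2/2$ and $\alpha=1$, and suppose that one of the following holds.

- **(A)** $L=3$, $\inf\sigma_2'>0$, and $\sigma_2(z)-z\sigma_2'(z)$ is bounded.
- **(B)** $L\ge3$ is arbitrary, $\sigma_1'$ has compact support, and $\pi=\mathcal N(0,\nu^2I)$. For $k\ge2$ we have $\sigma_k(0)=0$ and $|\sigma_k'-1|\le\varepsilon$. Here $\varepsilon>0$ is a sufficiently small constant depending only on $X,L,\sigma_1,\nu$.

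Case (A) includes $\sigma_2(z)=\lambda z+(1-\lambda)\log(1+e^z)$ for every $\lambda\in(0,1)$. In case (B), $\varepsilon$ does not depend on the labels, so the weights may have to grow by an arbitrarily large constant factor.

**Theorem 5.2.** *Let Assumptions 5.1 hold. For every $Y$ there are $c,C>0$, independent of $n$, such that with high probability*
$$\Phi(\theta(t))\le e^{-ct}\,\Phi(\theta(0))\quad\text{for all }t\ge0,\qquad\int_0^\infty\|\dot\theta\|\,dt\le C .$$

**Proof.** Write
$$f=G_L,\qquad r=f-Y,\qquad a=W_3\cdots W_L\in\mathbb R^n,\qquad P(t)=\|r(0)\|-\|r(t)\|.$$
We may assume $r(0)\ne0$. Then $r$ never vanishes in finite time, and
$$\dot P=\frac{\|\dot\theta\|^2}{\|r\|},\qquad P(t)\le\|f(t)\|+\|f(0)\| . \tag{3}$$
It suffices to prove $\|\nabla\Phi\|\ge c\|r\|$ for all $t$. This gives the exponential decay. It also gives $\dot P\ge c\|\dot\theta\|$, which bounds the length.

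We work on the event of Lemma 4.1, so $\|f(0)\|\le n^{-1/4}$. We may also assume $\|a(0)\|\ge3/4$, since $\|a(0)\|^2$ is a product of $L-2$ independent $\chi^2_n/n$ variables. Throughout, $\|F_1\|\le C$ because $\sigma_1$ is bounded.

**Case (A).** Let $\tau(t)=\int_0^t\|r\|\|a\|\,ds$. Since $B_2=ra^T$,
$$c\dot\tau\le\|\Delta_2\|\le C\dot\tau.$$
The nuclear norm of $\dot W_2$ is at most $\|F_1\|\|\Delta_2\|$. So $U=W_2-W_2(0)$ has nuclear norm at most $C\tau$, and $J\le C(1+\tau)^2$. On the maximal interval where $J\le n$, Lemma 4.4 and (3) give
$$\dot P\ge\frac{s_{\min}(F_1)^2\|\Delta_2\|^2}{\|r\|}\ge c(1+\tau)^{-2/5}\|a\|\,\dot\tau . \tag{4}$$

We need a lower bound on $\|a\|$. The entries of $F_2-G_2\circ\sigma_2'(\sqrt nG_2)$ are $O(n^{-1/2})$, so
$$\frac d{dt}\big(\|W_2\|^2-\|a\|^2\big)=2\big\langle B_2,\,F_2-G_2\circ\sigma_2'(\sqrt nG_2)\big\rangle\le C\dot\tau .$$
Duality of the operator and nuclear norms gives $|\langle W_2(0),U\rangle|\le C\tau$. Together these imply $\|U\|^2\le\|a\|^2+C\tau$. Hence
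$$\|f\|\le C\|a\|\big(1+\|W_2\|_{\rm op}\big)\le C\|a\|\big(1+\|a\|+\sqrt\tau\big). \tag{5}$$

Let $t_0$ be the first time at which $\|a\|=1/2$, if there is one. Before $t_0$,
$$\|\dot a\|\le\|F_2\|\|r\|\le C(1+\tau)\dot\tau.$$
Thus $\tau(t_0)\ge c$, and (4) gives $P(t_0)\ge c$. By (3), $\|f(t)\|\ge c$ for all $t\ge t_0$ when $n$ is large. Now (5) shows that $\|a\|\ge c(1+\tau)^{-1/2}$ after $t_0$. Before $t_0$ this bound is trivial.

Inserting it in (4) gives
$$\dot P\ge c(1+\tau)^{-9/10}\dot\tau.$$
Since $P\le\|r(0)\|\le C$, we obtain $\tau\le C$. Hence $J\le C$, the interval is $[0,\infty)$, and both $s_{\min}(F_1)$ and $\|a\|$ are bounded below. This proves $\|\nabla\Phi\|\ge c\|r\|$.

**Case (B).** Here constants do not depend on $Y$, on $\varepsilon\le1/2$, or on the number $\eta$ introduced below.

A positive fraction of the first-layer units starts in each $A_p(0)$, and these units never move. By (1), $s_{\min}(F_1)\ge c$ at all times.

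Put $h=L-2$ and
$$R(t)=\max\Big\{1,\ \max_{s\le t}\max_{k\ge2}\|W_k(s)\|_{\rm op}\Big\}.$$
For $2\le k<L$ we have $\|G_k\|\le CR^{k-1}$ and $\|B_k\|\le C\|r\|R^{L-k}$. Also $\|F_k-G_k\|\le\varepsilon\|G_k\|$ and $\|\Delta_k-B_k\|\le\varepsilon\|B_k\|$. Telescoping over the layers gives
$$\|\Delta_2-ra^T\|\le C\varepsilon\|r\|R^h,\qquad\|f-G_2a\|\le C\varepsilon R^{h+1}. \tag{6}$$

For $2\le k<L$ let $Q_k=W_k^TW_k-W_{k+1}W_{k+1}^T$. Its derivative is $F_k^TB_k-G_k^T\Delta_k$ plus the transpose of this matrix. Hence
$$\|\dot Q_k\|\le C\varepsilon\|r\|R^{h+1}. \tag{7}$$

There is $\beta=\beta(L)>0$ such that
$$\max_{k\ge2}\|W_k\|_{\rm op}=R\ \text{ and }\ \max_k\|Q_k\|_{\rm op}\le\beta R^2\quad\Longrightarrow\quad\|a\|\ge R^h/2. \tag{8}$$
To see this, scale to $R=1$. Consecutive squared operator norms differ by at most $\beta$, so $\|W_L\|^2\ge1-L\beta$. Induction on $k$ gives, in operator norm,
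$$(W_3\cdots W_k)^T(W_3\cdots W_k)=(W_k^TW_k)^{k-2}+O(\beta).$$
Taking $k=L$ proves (8).

Fix $0<\eta\le4^{-h}/4$, and let $[0,T)$ be the maximal interval on which $\|a\|>\eta R^h$. If $\varepsilon\le c\eta$, then on this interval (3) and (6) give
$$\|\dot\theta\|\ge c\|r\|\|a\|,\qquad\dot P\ge c\|a\|\|\dot\theta\|\ge c\|r\|\|a\|^2. \tag{9}$$
Combining (7), (9) and $P\le CR^{h+1}$, we find
$$\|\dot Q_k\|\le C\varepsilon\eta^{-2}R^{1-h}\dot P\le C\varepsilon\eta^{-2}P^{(1-h)/(1+h)}\dot P .$$
Integration gives
$$\|Q_k\|_{\rm op}\le9+C\varepsilon\eta^{-2}P^{2/(1+h)}\le9+C\varepsilon\eta^{-2}R^2.$$

Require $C\varepsilon\eta^{-2}\le\beta/2$, and put $R_1=\max(3,\sqrt{18/\beta})$. The function $R$ is locally Lipschitz with $\dot R\le\|\dot\theta\|$. It increases only at times when the running maximum is attained. At such times, if $R\ge R_1$, then (8) and (9) give $\dot P\ge cR^h\dot R$. Consequently
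$$P\ge c\,(R^{h+1}-R_1^{h+1})\qquad\text{on }[0,T). \tag{10}$$

Until the trajectory has reached a small constant length, we have $\|a\|\ge1/2$ and $R\le4$, so $\|a\|\ge2\eta R^h$. Once it has reached that length, (9) gives $P\ge c$, and together with (10) this gives $P\ge cR^{h+1}$. For large $n$ and small $\varepsilon$, (3) and (6) then imply
$$\|a\|\ge\frac{\|f\|-C\varepsilon R^{h+1}}{\|G_2\|}\ge c_1R^h,$$
where $c_1$ does not depend on $\eta$.

Choose $\eta=\min(c_1/2,\,4^{-h}/4)$, and then choose $\varepsilon$ to meet the requirements above. We obtain $\|a\|\ge2\eta R^h$ on $[0,T)$, so $T=\infty$. Now (9) gives $\|\nabla\Phi\|\ge c\eta\|r\|$ for all $t$. ∎

## 6 Discussion

The loss surface results of Nguyen & Hein assume rank conditions at the critical point, and some such condition is necessary. We have shown that much weaker rank conditions suffice, and that gradient flow preserves them up to its limit even when every layer learns. For the networks considered here, suboptimal local minima and degenerate saddles are therefore not reached, unless the weights first become polynomially large in the width.

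The main open problem is to exclude this growth for strongly nonlinear networks of arbitrary depth. Theorem 3.5 also gives no rate, and the width it requires is not explicit. Finally, condition (T) does not cover tanh units with a Gaussian initialization of fixed variance, and the smoothness assumption excludes the ReLU.
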